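# Safe Screening of Non-Support Vectors by a Single Cauchy–Schwarz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the safe screening rule of Ogawa, Suzuki and Takeuchi (2013) for the support vector machine. Existing derivations minimize and maximize the margin of an instance over a dome-shaped region of weight vectors. We show that neither problem has to be solved: the Cauchy–Schwarz inequality, applied to one explicit vector, yields both halves of the rule. We also correct a misplaced radical in the statement of the rule, and show by example that the correction is necessary.

## 1. Introduction

A support vector machine (SVM) depends on only part of its training set. A *safe screening rule* identifies some of the other instances, the non-support vectors (non-SVs), before training, and never makes a mistake. Such rules began with El Ghaoui et al. (2010), who used them to discard features in sparse learning. Ogawa et al. (2013, Theorem 2) obtained a rule that discards instances and is valid on a whole interval of the SVM regularization path. That theorem is the subject of this paper.

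The known route is to confine the optimal solution to a *dome*, the intersection of a ball and a half-space, and then to optimize a linear function over it. Ogawa et al. report doing so with Lagrange multipliers, and the closed form for general domes is given in Xiang et al. (2014). Herzet & Drémeau (2017) slice the dome into discs and differentiate a function of one variable. The simplest derivation we know is the one that Richtárik et al. (2026) use for a ball cut by a slab. They move a feasible point toward the optimizer over the ball until it meets the cutting hyperplane, and then optimize over the cross-section by an orthogonal decomposition. To obtain the screening theorem, one applies the resulting formula in two opposite directions and determines the relevant branch for each.

Our contribution is to remove this optimization. The theorem only asks on which side of 1 a margin lies, and one explicit linear combination of two vectors decides this. The same combination serves both halves of the rule. No optimizer or active constraint is identified, and collinear vectors or a one-point dome need no separate treatment.

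The underlying principle is classical: a short combination of instances limits the margins they can have together. This is weak duality as it appears in the nearest-point view of the SVM (Bennett & Bredensteiner, 2000). To our knowledge, it has not been used in this way to prove the screening rule.

## 2. Problem Setup

Let $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, be the training set. For a loss budget $s>0$, the SVM solves

$$
\min_w\ J(w):=\tfrac12\|w\|^2\quad\text{s.t.}\quad H(w):=\sum_{i=1}^n[1-y_iw^\top x_i]_+\le s. \tag{1}
$$

The feasible set is closed and convex. When it is nonempty, there is a unique solution $w^*(s)$, and we write $f^*(x|s):=w^*(s)^\top x$. With $Q_{ij}:=y_iy_jx_i^\top x_j$, the dual problem is

$$
\max_{\alpha,\;C\ge0}\ -\tfrac12\alpha^\top Q\alpha+\mathbf 1^\top\alpha-Cs\quad\text{s.t.}\quad\alpha\in[0,C]^n. \tag{2}
$$

We call $y_if^*(x_i|s)$ the *margin* of the $i$th instance, and set

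$$
\mathcal R:=\{i: y_if^*(x_i|s)>1\},\qquad \mathcal L:=\{i: y_if^*(x_i|s)<1\}.
$$

Every optimal pair $(\alpha,C)$ satisfies the usual optimality conditions (see Supplementary A):

$$
i\in\mathcal R\ \Rightarrow\ \alpha_i=0,\qquad i\in\mathcal L\ \Rightarrow\ \alpha_i=C. \tag{3}
$$

## 3. A Short Proof of the Screening Rule

Fix $s_a>s_b>0$, and suppose that we know $w^*(s_a)$ and a feasible solution $\hat w(s_b)$ of (1) at $s_b$. Put

$$
\gamma_a:=J(w^*(s_a)),\qquad\gamma_b:=J(\hat w(s_b)).
$$

The rule divides by $\gamma_a$, so we assume $\gamma_a>0$. The trivial case $\gamma_a=0$ is covered in section 4.

**Locating the optimal solutions.** For $s\in[s_b,s_a]$, rescale the weight vectors as

$$
a:=\frac{w^*(s_a)}{\sqrt{2\gamma_a}},\qquad v:=\frac{w^*(s)}{\sqrt{2\gamma_a}},\qquad\text{and put}\quad \rho:=\sqrt{\gamma_b/\gamma_a}.
$$

Then $\|a\|=1$. Since $\hat w(s_b)$ is feasible at $s$, we have $\|v\|\le\rho$.

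Since $H$ is convex, the segment from $w^*(s_a)$ to $w^*(s)$ is feasible at $s_a$. Hence $\|a+t(v-a)\|^2\ge1$ for $0<t\le1$. Expanding, dividing by $t$ and letting $t\to0$ gives $a^\top(v-a)\ge0$. We have proved the following.

**Lemma 1.** *For every $s\in[s_b,s_a]$,*

$$
v^\top a\ge1\qquad\text{and}\qquad\|v\|\le\rho. \tag{4}
$$

In particular, $\rho\ge1$. The region (4) is the dome of Ogawa et al., and the argument is the standard variational inequality, used for this purpose by Wang et al. (2013).

**Basic idea.** Rescale the instance in the opposite way,

$$
z:=\sqrt{2\gamma_a}\,y_ix_i,
$$

so that its margin is $a^\top z$ at $s_a$ and $v^\top z$ at $s$. Now read (4) as a statement about instances. It says that the artificial instance $a$ has margin at least 1, while every point of norm less than $1/\rho$ has margin less than 1.

The margin is an affine function on the line through $a$ and $z$. If this line passes close enough to the origin, we know one point on it with margin below 1 and one with margin at least 1, and we can extrapolate to $z$. The point to try is the foot of the perpendicular from the origin.

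**The screening rule.** Write

$$
m_i:=y_if^*(x_i|s_a),\qquad
\delta_i:=\sqrt{\frac{\gamma_b-\gamma_a}{\gamma_a}\bigl(2\gamma_a\|x_i\|^2-m_i^2\bigr)},\qquad
\tau:=\frac{\sqrt2\,\gamma_a}{\sqrt{\gamma_b}}.
$$

**Theorem 2** (Ogawa et al., 2013; see section 4 on the constant $\tau$). *Let*

$$
\ell_i:=m_i-\delta_i,\qquad
u_i:=\begin{cases}\sqrt{2\gamma_b}\,\|x_i\|&\text{if } m_i\ge\tau\|x_i\|,\\[2pt] m_i+\delta_i&\text{otherwise.}\end{cases}
$$

*Then, for all $s\in[s_b,s_a]$,*

$$
\ell_i>1\ \Rightarrow\ i\in\mathcal R\ \text{ and }\ \alpha_i=0, \tag{5}
$$

$$
u_i<1\ \Rightarrow\ i\in\mathcal L\ \text{ and }\ \alpha_i=C. \tag{6}
$$

*Proof.* Drop the index $i$, so that $m=a^\top z$, and put

$$
\lambda:=\|z\|^2-m,\qquad\mu:=1-m,\qquad\Delta:=\|z\|^2-m^2\ge0.
$$

In these variables $\delta^2=(\rho^2-1)\Delta$, $\ \sqrt{2\gamma_b}\,\|x\|=\rho\|z\|$ and $\tau\|x\|=\|z\|/\rho$. The two hypotheses read as follows.

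- Suppose $\ell>1$. Then $\delta<-\mu$, so $m>1$ and $\lambda\ge m^2-m>0$.
- Suppose $u<1$. If $\rho\|z\|<1$, then $v^\top z<1$ by (4), as required. Otherwise $u$ is given by its second branch. Then $\delta<\mu$ and $m<\|z\|/\rho\le\|z\|^2$, so $\lambda>0$.

By (3), both rules therefore follow from one claim: *if $\lambda\ge0$ and $\delta<|\mu|$, then $\mu\,v^\top z<\mu$.*

To prove it, note that $\delta<|\mu|$ gives

$$
0\le\rho^2\Delta=\Delta+\delta^2<\Delta+\mu^2=\lambda+\mu.
$$

Let $q:=\lambda a+\mu z$. We have $q^\top a=\lambda+\mu m=\Delta$ and $q^\top z=\lambda m+\mu\|z\|^2=\Delta$, so $\|q\|^2=(\lambda+\mu)\Delta$. By (4) and the Cauchy–Schwarz inequality,

$$
\lambda+\mu\,v^\top z\ \le\ v^\top q\ \le\ \sqrt{\rho^2\Delta\,(\lambda+\mu)}\ <\ \lambda+\mu. \tag{7}
$$

Subtracting $\lambda$ proves the claim. ∎

**Kernelization.** The argument uses only inner products. It holds unchanged in the feature space of any positive semidefinite kernel $K$, with $\|x_i\|^2$ read as $K(x_i,x_i)$.

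**Interpretation.** The point $q/(\lambda+\mu)$ lies on the line through $a$ and $z$, and $q$ is orthogonal to $z-a$. It is thus the foot of the perpendicular described above, and (7) says that its margin is below 1.

In the original variables, the claim merges the two rules into one test with no square root. If

$$
(\gamma_b-\gamma_a)\bigl(2\gamma_a\|x_i\|^2-m_i^2\bigr)<\gamma_a(1-m_i)^2
\quad\text{and}\quad m_i\le2\gamma_a\|x_i\|^2,
$$

then the margin stays strictly on the same side of 1 throughout $[s_b,s_a]$. The only other instances screened by Theorem 2 are those with $2\gamma_b\|x_i\|^2<1$, which are too short to reach margin 1.

Avoiding the optimization costs no screening power. Supplementary B shows that (5) and (6) screen exactly the instances that exact optimization over the dome would screen.

## 4. Relation to the Original Statement

Theorem 2 differs from the statement of Ogawa et al. in the following minor respects.

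- Their opening condition $s_a<s_b$ is a misprint for $s_a>s_b$, as their Lemma 1 and the interval $[s_b,s_a]$ show.
- Their first rule also assumes $m_i>1$, which already follows from $\ell_i>1$.
- They write the conclusions as $i\in\mathcal R\Leftrightarrow\alpha_i=0$ and $i\in\mathcal L\Leftrightarrow\alpha_i=C$. We have proved both sides of each equivalence under the respective hypothesis.
- If $\gamma_a=0$, then $m_i=0$. Their first rule is then void, and $u_i$ takes its first branch. The second rule follows from $\|w^*(s)\|\le\|\hat w(s_b)\|=\sqrt{2\gamma_b}$.

One difference matters. In the text available to us, the threshold in their equation (18) reads

$$
\tau':=\frac{\sqrt{2\gamma_a}}{\sqrt{\gamma_b}}\qquad\text{in place of}\qquad\tau=\frac{\sqrt2\,\gamma_a}{\sqrt{\gamma_b}}.
$$

This appears to be a misplaced radical. Our proof uses the threshold only to infer $m_i<\tau\|x_i\|$ in the second branch, so it is valid for every threshold at most $\tau$. In particular, it proves the rule with $\tau'$ whenever $\gamma_a\ge1$. For every value $0<\gamma_a<1$, however, the rule with $\tau'$ can fail.

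**Toy example.** Choose $0<r_a<r_b<\sqrt2$, and take the one-dimensional data

$$
(x_1,y_1)=\Bigl(\frac{2}{r_a+r_b},\,1\Bigr),\qquad(x_2,y_2)=\Bigl(-\frac12,\,-1\Bigr).
$$

The loss $H(w)=[1-x_1w]_++[1-w/2]_+$ is nonincreasing, and it is positive and strictly decreasing for $w<2$. With $s_a:=H(r_a)$ and $s_b:=H(r_b)$, we therefore have $w^*(s_a)=r_a$ and $w^*(s_b)=r_b$. Take $\hat w(s_b)=r_b$. Note that $\gamma_a=r_a^2/2$ can be any number in $(0,1)$.

Here $\delta_1=0$ and $m_1/\|x_1\|=r_a<\sqrt2\,r_a/r_b=\tau'$. The threshold $\tau'$ would thus give $u_1=2r_a/(r_a+r_b)<1$ and place the first instance in $\mathcal L$. But its margin at $s_b$ is $2r_b/(r_a+r_b)>1$, so it belongs to $\mathcal R$.

## 5. Conclusions and Discussions

We have derived both halves of the non-SV screening rule from the single chain of inequalities (7). The saving comes from comparing the margin with 1 directly, without first computing its extreme values over the dome. Those values, when they are wanted for their own sake, are given by the general formulas cited in section 1.

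The hinge loss entered only through its convexity and through (3). The conclusions about margins therefore hold for any convex loss in (1).

## Supplementary

**A. The optimality conditions.** A feasible convex quadratic program with affine constraints and finite optimal value has an attained dual optimum and no duality gap. Complementary slackness then holds for every primal–dual optimal pair (Boyd & Vandenberghe, 2004, §5.2.3 and §5.5.2).

Write (1) with the constraints $\xi_i\ge1-y_iw^\top x_i$, $\ \xi_i\ge0$ and $\sum_i\xi_i\le s$. Its dual is (2), and the respective multipliers are $\alpha_i$, $C-\alpha_i$ and $C$. The choice $w=w^*(s)$, $\ \xi_i=[1-y_if^*(x_i|s)]_+$ is optimal, so

$$
\alpha_i\,[y_if^*(x_i|s)-1]_+=0,\qquad(C-\alpha_i)\,[1-y_if^*(x_i|s)]_+=0.
$$

This is (3). In a kernel feature space, the same argument applies in the finite-dimensional span of the instances, which contains $w^*(s)$.

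**B. Exactness on the dome.** This part is not needed for Theorem 2. Let $\Theta$ be the set of all $v$ satisfying (4). We claim that

$$
\ell_i>1\iff\min_{v\in\Theta}v^\top z>1,\qquad u_i<1\iff\max_{v\in\Theta}v^\top z<1.
$$

The forward implications hold because the proof of Theorem 2 bounds $v^\top z$ using only (4).

For the converses, it suffices to show that $\ell_i$ and $u_i$ are values of $v^\top z$ on $\Theta$. Let $e:=(z-ma)/\sqrt\Delta$ if $\Delta>0$, and $e:=0$ otherwise. The points $a\pm\sqrt{\rho^2-1}\,e$ belong to $\Theta$ and give the values $m\pm\delta$. In the first branch of $u_i$ we have $\rho m\ge\|z\|$, so the point $\rho z/\|z\|$ (or $a$, if $z=0$) belongs to $\Theta$ and gives the value $\rho\|z\|$. ∎
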